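\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exa}{Example}

\title{High-dimensional inference for Gibbs random fields\\ using adaptive pre-computation}
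\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The posterior distribution of a Gibbs random field can be approximated from likelihood simulations made offline on a grid, but existing grids grow exponentially with the number $d$ of parameters. \citet{boland18} suggested that an adaptive grid might avoid this. We show when it does. For a posterior that is strongly log-concave around its mode, we give an adaptive pre-computation whose output is a sampler that is accurate in total variation and needs no further simulation. At fixed accuracy, the cost grows with $d$ as $\exp\{O(\sqrt d\log^3 d)\}$ whenever the Fisher information is well conditioned, and as $\exp\{O(\log^3 d)\}$ under a Poincar\'e inequality that follows from rapid mixing of the Gibbs sampler. In general the exponent is governed by two characteristics of the model, and we prove that each is sharp up to logarithmic factors. Adaptivity is essential: under the same Poincar\'e inequality, a fixed grid needs $e^{cd}$ simulations, even when the posterior mode and the Hessian there are known. The main step is to show that a Gaussian vector can be transported to the posterior by a polynomial of low degree.
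\end{abstract}

\section{Introduction}

The likelihood of a Gibbs random field (GRF) contains a normalising constant that cannot be evaluated. The exchange algorithm \citep{murray06} gets round this by simulating a new field at each iteration, and these simulations dominate its running time. Pre-computation moves them offline. The field is simulated on a grid of parameter values, and the stored statistics then stand in for the model. \citet{moores15} did this for one parameter and \citet{boland18} for several. Later variants interpolate with Gaussian processes \citep{park20} or use gradient-informed grids \citep{bazahica26}.

The obstacle is the number $d$ of parameters. The grid of \citet{boland18} has exponentially many points, and their paper closes by proposing to let a Markov chain place them adaptively. \citet{bazahica26} also leave high dimensions open. The available theory does not decide whether the proposal can work. \citet{habeck20} bound the posterior error by the error in the normalising constant. \citet{hofstadler26} analyse adaptive chains that learn this constant as they run. The simulation cost of learning it is nearly settled for $d=1$ \citep{harris24}. We know of no general guarantee with a cost below $e^{cd}$, unless the posterior is already close to a known parametric form.

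This paper answers the question. Choose units in which the posterior curvature is at least one. Let $\Lambda$ be the Hilbert--Schmidt norm of the Fisher information, and let $\tau$ be the Poincar\'e constant of the sufficient statistics after Gaussian smoothing, both averaged over the posterior. A well-conditioned model has $\Lambda=O(\sqrt d)$. A local model whose Gibbs sampler relaxes in a bounded number of sweeps has $\tau=O(1)$. At a fixed small accuracy in total variation, we prove the following.
\begin{itemize}
\item An adaptive grid of $\exp\{O(\min(\tau,\Lambda)\log^3\Lambda)\}$ points suffices, up to a polynomial factor. So $\min(\tau,\Lambda)$ replaces $d$ in the exponent.
\item A fixed grid needs $e^{cd}$ simulations in the worst case, even when $\tau=O(1)$.
\item Every adaptive scheme needs $e^{c\tau}$ simulations in the worst case for a given $\tau\le d$, and $e^{c\Lambda}$ for a given $\Lambda$ between $2\sqrt d$ and $d$. It needs $d^{c\log d}$ even when $\tau=O(1)$.
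\end{itemize}

Our algorithm does not tabulate the normalising constant. It learns a map that sends a Gaussian vector to the posterior. Polynomial transport maps were introduced in Bayesian computation by \citet{moselhy12}, and \citet{zech22} obtained dimension-independent rates when the coordinates have decaying importance. No such decay is assumed here. We use the heat-flow map of \citet{kim12}, and we fit it by regression on its own trajectories, as in the distillation of diffusion models \citep{luhman21}. The regression is the low-degree algorithm of \citet{linial93}. The closest approximation results known to us are those of \citet{klivans08}, who learn convex sets under a Gaussian measure with exponent of order $\sqrt d$, and of \citet{gatmiry24}, who learn Gaussian mixtures in quasi-polynomial time through polynomial approximations of the score. The new ingredient is a bound on the high-order derivatives of the whole transport map, in a norm that does not grow with $d$.

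Section \ref{sec:methods} sets out the problem and the algorithm. Section \ref{sec:theory} bounds its cost, and Section \ref{sec:lower} gives the lower bounds. Open questions are listed in Section \ref{sec:conclusion}. All proofs are in the Appendix.

\section{Pre-computing transport algorithms}\label{sec:methods}

\subsection{Preliminary notation}

Let $\Y$ be a finite set, $s:\Y\to\R^d$ a vector of statistics and $\mu$ a non-zero measure on $\Y$. The likelihood is
\[
f(x\,|\,\theta)=\frac{\mu(x)\exp\{\theta\T s(x)\}}{Z(\theta)},\qquad \theta\in\R^d .
\]
We observe $y\in\Y$, and $L\ge1$ is a bound on $|s(x)-s(y)|$. The prior is Gaussian with mean $\theta_0$ and precision $Q\succeq0$, where $Q=0$ gives the flat prior. The posterior is $\pi\propto e^{-V}$, with
\[
V(\theta)=\log Z(\theta)-\theta\T s(y)+\tfrac12(\theta-\theta_0)\T Q(\theta-\theta_0),
\qquad \nabla^2V(\theta)=\I(\theta)+Q,
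\]
and $\I(\theta)=\cov_\theta\, s(X)$ is the Fisher information.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\HS}$ for the square root of the sum of the squared entries of a tensor. The vectors $\xi$ and $\zeta$ are standard Gaussian in $\R^d$, independent of each other and of everything else. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The \emph{Poincar\'e constant} of a random vector $W$ is the least $a$ such that $\var\, g(W)\le a\,\ex|\nabla g(W)|^2$ for all smooth $g$.

\subsection{Computational complexity of pre-computation}

A \emph{pre-computing scheme} with budget $n$ chooses points $\dot\theta_1,\dots,\dot\theta_n$, with repetitions allowed. At each point it receives $s(X_i)$ for a fresh draw $X_i\sim f(\cdot\,|\,\dot\theta_i)$. It then returns a probability distribution $\hat\pi$ on $\R^d$. The grid is \emph{fixed} if it is chosen, possibly at random, before any simulation is seen. It is \emph{adaptive} if each point may depend on the earlier results.

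The scheme knows the prior, $s(y)$, $L$ and the constants in the assumptions below. It learns about $\mu$ only by simulation. This is the model of \citet{kong03} and \citet{harris24}, and the estimators of \citet{boland18} belong to it.

The \emph{risk} of a scheme is $\ex\|\hat\pi-\pi\|_{\TV}$. The expectation is outside the norm, so a single pre-computation must describe the whole posterior. For instance, the empirical distribution of stored posterior draws has risk one.

To measure how well behaved the likelihood is at $\theta$, we define
\[
\tau(\theta):=\inf_{\sigma>0}\ \big\{\text{Poincar\'e constant of } s(X)+\sigma\zeta\big\},\qquad X\sim f(\cdot\,|\,\theta).
\]
The smoothing is needed because $s(X)$ is discrete. Linear test functions show that $\|\I(\theta)\|_{\op}\le\tau(\theta)$. The next result gives bounds in the other direction.

\begin{prop}\label{prop:tau}
\begin{enumerate}[(i)]
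\item Let $\Y$ be a product of finite site spaces, and write $x'\sim x$ if the two configurations differ at exactly one site. Suppose that
\[
\sum_{x'\sim x}\{s(x')-s(x)\}\{s(x')-s(x)\}\T\preceq b\,\Id\qquad\text{for all }x .
\]
Let $t_{\mathrm{rel}}(\theta)$ be the relaxation time, in sweeps, of the random-scan Gibbs sampler, that is, the least constant with $\var_\theta\, g\le t_{\mathrm{rel}}(\theta)\sum_i\ex_\theta\var_\theta(g\,|\,X_{-i})$ for all $g$. Then $\tau(\theta)\le b\{1+t_{\mathrm{rel}}(\theta)\}$.
\item Suppose that, for every $a\in\R^d$, the covariance of $s$ under the law proportional to $\mu(x)\exp\{a\T s(x)-|s(x)|^2/(4\kappa)\}$ is at most $\kappa\,\Id$. Then $\tau(\theta)\le4\kappa$ for all $\theta$. In particular, $\tau(\theta)\le4L^2$ always, and $\tau(\theta)\le4\sup_{\theta'}\|\I(\theta')\|_{\op}$ if $|s(x)|$ does not depend on $x$.
\end{enumerate}
\end{prop}

The argument for part (ii) is known; see \citet{bardet18} and \citet{bauerschmidt19}.

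\begin{exa}
Consider the autologistic model $f(x)\propto\exp\{\sum_ih_ix_i+\sum_{i\sim j}J_{ij}x_ix_j\}$, with $x_i=\pm1$, on a graph of maximum degree $\Delta$. Let the vector $(h,J)$ of fields and interactions be an affine function of $\theta$ with linear part $A$. This allows covariates, site effects and varying interactions. By the Cauchy--Schwarz inequality we may take $b=8(\Delta+1)\|A\|_{\op}^2$. If Dobrushin's condition $\max_i\sum_j|J_{ij}|\le1-a$ holds at $\theta$, then $t_{\mathrm{rel}}(\theta)\le1/a$ \citep{wu06}. Hence
\[
\tau(\theta)\le8(\Delta+1)\|A\|_{\op}^2(1+1/a),
\]
whatever the numbers of sites and parameters.
\end{exa}

Fix a target risk $\eps\in(0,1/2)$. We work under the following assumptions.
\begin{itemize}
\item[\bf(A1)] $Q\preceq2\,\Id$. For some $R>0$ with $R^2\ge d+2\log(30/\eps)$, the posterior has a mode $\theta^\ast$ with $|\theta^\ast|\le R$, and $\nabla^2V(\theta)\succeq\Id$ whenever $|\theta|\le20R$.
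\item[\bf(A2)] $\Lambda\ge\sqrt d$ and $\ex_\pi\|\I(\theta)\|_{\HS}^2\le\Lambda^2$.
\item[\bf(A3)] $\tau\ge1$ and $\ex_\pi\,\tau(\theta)^{6k}\le\tau^{6k}$, where $k:=\lceil\log(270\,d\Lambda/\eps^3)\rceil$.
\end{itemize}
Assumption (A1) says that the mode has been roughly located, and that the coordinates have been centred and scaled by a lower bound on the curvature. Assumptions (A2) and (A3) only name two constants, since every model satisfies them with $\Lambda=L^2\vee\sqrt d$ and $\tau=4L^2$. Both are posterior averages. If $\tau(\theta)\le\tau'$, with $\tau'\ge1$, outside a set of posterior probability $(4L^2)^{-6k}$, then (A3) holds with $\tau=2\tau'$. Slow mixing far from the posterior is therefore harmless.

\subsection{Pre-computation step}\label{sec:step}

We first make the posterior strongly log-concave in its tails. Set
\[
\psi_0(\theta)=(|\theta|-6R)_+^2,\qquad \psi(\theta)=\ex\,\psi_0(\theta+\zeta),\qquad \nu\propto\pi e^{-\psi}.
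\]
For $t\ge0$, let $\nu_t=e^{-U_t}$ be the density of $\theta+\sqrt t\,\zeta$ when $\theta\sim\nu$. For $t>0$, the conditional law of $\theta$ given $\theta+\sqrt t\,\zeta=x$ is
\[
\nu_{t,x}(\theta)\propto\exp\{-V(\theta)-\psi(\theta)-|\theta-x|^2/(2t)\}.
\]
Its mean $m_t(x)$ satisfies $\nabla U_t(x)=\{x-m_t(x)\}/t$. Put
\[
t_0=\frac{\eps}{30\Lambda},\qquad t_1=\frac{2000R^2}{\eps^2},\qquad \eta=\frac{\eps\sqrt{t_0}}3 .
\]
Starting from $x_{t_1}=\sqrt{t_1}\,\xi$, solve the following equation backwards in time, and apply $m_{t_0}$ at the end:
\begin{equation}\label{eq:flow}
\frac{\rmd x_t}{\rmd t}=\frac12\nabla U_t(x_t)\quad(t_0\le t\le t_1),\qquad F(\xi):=m_{t_0}(x_{t_0}).
\end{equation}
We will see that $F(\xi)+\sqrt{t_0}\,\zeta$ is nearly a posterior draw.

The map $F$ can be evaluated by simulation. One draw $X\sim f(\cdot\,|\,\theta)$ gives the unbiased estimate
\begin{equation}\label{eq:grad}
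s(X)-s(y)+Q(\theta-\theta_0)+\nabla\psi_0(\theta+\zeta)+(\theta-x)/t
\end{equation}
of $-\nabla\log\nu_{t,x}(\theta)$, so $m_t(x)$ can be estimated by Langevin chains. The states visited by these chains form the adaptive grid.

Algorithm \ref{alg} evaluates $F$ at random inputs and keeps its Hermite coefficients up to a degree $K$. Here $H_\alpha$, $\alpha\in\mathbb N^d$, are the Hermite polynomials that are orthonormal under $\N(0,\Id)$, and $|\alpha|$ is the total degree. The step sizes, chain lengths and truncations are specified in the proof of Proposition \ref{prop:label}.

\begin{algorithm}
\caption{Pre-computing transport algorithm}\label{alg}
\textbf{(1) Pre-computing}
\begin{algorithmic}[1]
\Require Degree $K$, number of trajectories $M$, time step $\delta$
\For{$i=1,\dots,M$, in parallel}
\State Draw $\xi_i\sim\N(0,\Id)$ and set $x=\sqrt{t_1}\,\xi_i$
\For{$t=t_1,\,t_1-\delta,\dots,t_0+\delta$}
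\State Obtain an estimate $\hat m$ of $m_t(x)$ from Langevin chains driven by \eqref{eq:grad}
\State Set $x\leftarrow x-\delta(x-\hat m)/(2t)$
\EndFor
\State Obtain an estimate $\tilde F_i$ of $m_{t_0}(x)$ in the same way
\EndFor
\State \textbf{return} $\hat F=\sum_{|\alpha|\le K}\hat c_\alpha H_\alpha$, where $\hat c_\alpha=M^{-1}\sum_i\tilde F_iH_\alpha(\xi_i)$
\end{algorithmic}
\textbf{(2) Sampling}
\begin{algorithmic}[1]
\State For each draw required, generate new $\xi,\zeta$ and \textbf{return} $\hat F(\xi)+\sqrt{t_0}\,\zeta$
\end{algorithmic}
\end{algorithm}

\section{Analysis of the pre-computing transport algorithm}\label{sec:theory}

\subsection{Functional inequalities}

We recall three standard facts; see \citet{bakry14}.
\begin{itemize}
\item[\bf(F1)] A density $e^{-U}$ with $\nabla^2U\succeq\Id/a$ has Poincar\'e constant at most $a$.
\item[\bf(F2)] If $\gamma=\N(m,t\,\Id)$, then $\KL(p\,\|\,\gamma)\le(t/2)\,\ex_p|\nabla\log(p/\gamma)|^2$ for every smooth density $p$.
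\item[\bf(F3)] If $g=\sum_\alpha c_\alpha H_\alpha$ has square-integrable derivatives up to order $j$, then
\[
\ex\|\nabla^jg(\zeta)\|_{\HS}^2=\sum_\alpha|\alpha|(|\alpha|-1)\cdots(|\alpha|-j+1)\,c_\alpha^2 .
\]
For Lipschitz $g$ and $j\ge1$, $\|\nabla_x^j\,\ex g(x+\zeta)\|_{\HS}^2\le j!\,\var\, g(x+\zeta)$.
\end{itemize}

\subsection{Convergence of the algorithm}

Let $\hat\pi$ be the law of a draw from part (2) of Algorithm \ref{alg}, given the pre-computed polynomial $\hat F$.

\begin{thm}\label{thm:upper}
Under \emph{(A1)--(A3)}, Algorithm \ref{alg} can be tuned so that $\ex\|\hat\pi-\pi\|_{\TV}\le\eps$, using at most
\begin{equation}\label{eq:cost}
(LR)^C\exp\Big\{C\min\Big(\tau,\frac\Lambda\eps\Big)\log^3\frac\Lambda\eps\Big\}
\end{equation}
likelihood simulations. The same bound holds for the number of arithmetic operations in the pre-computation and in each later draw.
\end{thm}

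Since $\|\I(\theta)\|_{\HS}\le\sqrt d\,\|\I(\theta)\|_{\op}\le\sqrt d\,\tau(\theta)$, we obtain two regimes.

\begin{cor}
Fix $\eps$, assume \emph{(A1)}, and let $L$ and $R$ be polynomial in $d$.
\begin{enumerate}[(i)]
\item If $\ex_\pi\|\I(\theta)\|_{\op}^2=O(1)$, then $\exp\{O(\sqrt d\log^3d)\}$ simulations suffice.
\item If \emph{(A3)} holds with $\tau=O(1)$ and $\Lambda=\tau\sqrt d$, then $\exp\{O(\log^3d)\}$ simulations suffice.
\end{enumerate}
\end{cor}

Part (i) assumes nothing about locality or mixing. By Proposition \ref{prop:tau}, part (ii) covers rapidly mixing local models. It also covers the external fields of binary models with arbitrary interactions, provided their Fisher information is uniformly bounded. Neither part requires the posterior to be close to a Gaussian.

The theorem rests on three propositions. The first says that the exact map $F$ generates the posterior.

\begin{prop}\label{prop:exact}
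The law of $F(\xi)+\sqrt{t_0}\,\zeta$ is within $3\eps/10$ of $\pi$ in total variation.
\end{prop}

The second is the main structural result. Let $P_K$ be the orthogonal projection onto polynomials of degree at most $K$ under the standard Gaussian measure.

\begin{prop}\label{prop:degree}
Let $T=\min(\tau,1/t_0)$ and $K=\lceil C_0Tk^2\rceil$, where $C_0=2e\cdot2040^2$. Then
\[
\ex|F(\xi)-P_KF(\xi)|^2\le\eta^2 .
\]
\end{prop}

The proof uses two sources of smoothness.
\begin{itemize}
\item For $t\ge1/T$, the derivatives of $U_t$ are cumulants of $\nu_{t,x}$. This law satisfies a Poincar\'e inequality by log-concavity alone.
\item At $t=0$, the derivatives of $\log Z$ are cumulants of $s(X)$, and these are controlled by $\tau(\theta)$. The heat flow preserves this control up to time $1/\tau$.
\end{itemize}
In both cases a Poincar\'e inequality bounds the cumulant tensors in a norm that is stable under composition. This lets us carry the bounds along the flow \eqref{eq:flow} without losing powers of $d$.

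The third proposition says that a single evaluation of $F$ has polynomial cost.

\begin{prop}\label{prop:label}
Let $\Gamma=dLR\Lambda/\eps$. Given $\xi$, one can compute a random vector $\tilde F$ with $|\tilde F|\le\Gamma^C$ and $\ex|\tilde F-F(\xi)|^2\le\eta^2$, using at most $\Gamma^C$ simulations and arithmetic operations. The expectation includes $\xi$.
\end{prop}

\section{Lower bounds}\label{sec:lower}

The following bounds hold for every pre-computing scheme, however much computation it applies to its simulations.

\begin{thm}\label{thm:lower}
There are absolute constants $c,\eps_0,\tau_0,d_0>0$ with the following property. For $d\ge d_0$ and each case below, there is a finite family of GRFs on which every scheme of the stated kind has worst-case risk at least $\eps_0$. The models in a family share $\Y$, $s$, $y$ and the prior, satisfy \emph{(A1)} for every $R$ allowed there, and have $L=O(\sqrt d)$.
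\begin{enumerate}[(a)]
\item \emph{Fixed grids with budget at most $e^{cd}$.} The models satisfy $\tau(\theta)\le\tau_0$ for all $\theta$. They all have the same posterior mode and the same Hessian at the mode.
\item \emph{Adaptive grids with budget at most $e^{cD}$,} for any given integer $D\in[d_0,d]$. The models satisfy $\tau(\theta)\le4D$ and $\|\I(\theta)\|_{\HS}\le D+\sqrt d$ for all $\theta$.
\item \emph{Adaptive grids with budget at most $d^{c\log d}$.} The models satisfy $\tau(\theta)\le12$ for all $\theta$.
\end{enumerate}
\end{thm}

The mode and the Hessian are what position and orient the grid of \citet{boland18}. Part (a) shows that no fixed grid based on them can avoid an exponential cost, on a class where Theorem \ref{thm:upper} gives a quasi-polynomial one. In high dimension, skewness moves the bulk of the posterior to a region that a fixed grid cannot guess.

Part (b) shows that both exponents in \eqref{eq:cost} are sharp up to the logarithmic factor, for fixed $\eps<\eps_0$ and large $d$. Take $D=\lfloor\tau/4\rfloor$ when $4d_0\le\tau\le d$, and $D=\lfloor\Lambda/2\rfloor$ when $2\sqrt d\le\Lambda\le d$. With $D=d$ it shows that adaptivity alone does not remove the exponential cost. The hard models are random energy models \citep{derrida81}, in which a few configurations dominate at each parameter value. Part (c) rules out a polynomial cost even for bounded $\tau$.

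\section{Conclusion}\label{sec:conclusion}

Adaptive grids can overcome the curse of dimensionality in pre-computation, as \citet{boland18} hoped, and fixed grids in general cannot. With an adaptive grid, the exponent of the cost is set by the Poincar\'e constant of the sufficient statistics or by the Hilbert--Schmidt norm of the Fisher information, whichever is smaller. The constants in our analysis are far too large for direct use, so Algorithm \ref{alg} establishes what is possible rather than a practical recipe.

Several questions remain open.
\begin{itemize}
\item For bounded $\tau$, the logarithm of the optimal budget lies between $c\log^2d$ and $C\log^3d$. We do not know its exact order.
\item If only the operator norm of $\I(\theta)$ is bounded, the logarithm lies between $c\log^2d$ and $C\sqrt d\log^3d$. Proposition \ref{prop:tau}(ii) makes the cost quasi-polynomial when $|s|$ is constant, but not in general.
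\item We have not optimised the dependence on $\eps$, and we have treated only Gaussian and flat priors.
\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem[Bakry et~al.(2014)]{bakry14} Bakry, D., I. Gentil and M. Ledoux (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\bibitem[Bardet et~al.(2018)]{bardet18} Bardet, J.-B., N. Gozlan, F. Malrieu and P.-A. Zitt (2018). Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. \emph{Bernoulli} 24, 333--353.
\bibitem[Bauerschmidt and Bodineau(2019)]{bauerschmidt19} Bauerschmidt, R. and T. Bodineau (2019). A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.} 276, 2582--2588.
\bibitem[Bazahica et~al.(2026)]{bazahica26} Bazahica, L., A. Avalos-Pacheco, M. Moores and L. Roininen (2026). Efficient amortized Bayesian inference for Markov random fields via gradient-informed grid selection. arXiv:2603.29436.
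\bibitem[Boland et~al.(2018)]{boland18} Boland, A., N. Friel and F. Maire (2018). Efficient MCMC for Gibbs random fields using pre-computation. \emph{Electron. J. Stat.} 12, 4138--4179.
\bibitem[Brydges and Kennedy(1987)]{brydges87} Brydges, D. and T. Kennedy (1987). Mayer expansions and the Hamilton--Jacobi equation. \emph{J. Stat. Phys.} 48, 19--49.
\bibitem[Dalalyan and Karagulyan(2019)]{dalalyan19} Dalalyan, A. and A. Karagulyan (2019). User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. \emph{Stochastic Process. Appl.} 129, 5278--5311.
\bibitem[Derrida(1981)]{derrida81} Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B} 24, 2613--2626.
\bibitem[El Moselhy and Marzouk(2012)]{moselhy12} El Moselhy, T. and Y. Marzouk (2012). Bayesian inference with optimal maps. \emph{J. Comput. Phys.} 231, 7815--7850.
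\bibitem[Eldan(2013)]{eldan13} Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 532--569.
\bibitem[Gatmiry et~al.(2024)]{gatmiry24} Gatmiry, K., J. Kelner and H. Lee (2024). Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869.
\bibitem[Habeck et~al.(2020)]{habeck20} Habeck, M., D. Rudolf and B. Sprungk (2020). Stability of doubly-intractable distributions. arXiv:2004.07310.
\bibitem[Harris and Kolmogorov(2024)]{harris24} Harris, D. and V. Kolmogorov (2024). Parameter estimation for Gibbs distributions. \emph{ACM Trans. Algorithms} 21(1).
\bibitem[Hofstadler and Rudolf(2026)]{hofstadler26} Hofstadler, J. and D. Rudolf (2026). Error bounds for simultaneous Wasserstein contractive adaptive increasingly rare MCMC. arXiv:2606.30018.
\bibitem[Kim and Milman(2012)]{kim12} Kim, Y.-H. and E. Milman (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.} 354, 827--862.
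\bibitem[Klivans et~al.(2008)]{klivans08} Klivans, A., R. O'Donnell and R. Servedio (2008). Learning geometric concepts via Gaussian surface area. In \emph{Proc. FOCS}, 541--550.
\bibitem[Kong et~al.(2003)]{kong03} Kong, A., P. McCullagh, X.-L. Meng, D. Nicolae and Z. Tan (2003). A theory of statistical models for Monte Carlo integration. \emph{J. R. Stat. Soc. B} 65, 585--604.
\bibitem[Linial et~al.(1993)]{linial93} Linial, N., Y. Mansour and N. Nisan (1993). Constant depth circuits, Fourier transform, and learnability. \emph{J. ACM} 40, 607--620.
\bibitem[Luhman and Luhman(2021)]{luhman21} Luhman, E. and T. Luhman (2021). Knowledge distillation in iterative generative models for improved sampling speed. arXiv:2101.02388.
\bibitem[Moores et~al.(2015)]{moores15} Moores, M., C. Drovandi, K. Mengersen and C. Robert (2015). Pre-processing for approximate Bayesian computation in image analysis. \emph{Stat. Comput.} 25, 23--33.
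\bibitem[Murray et~al.(2006)]{murray06} Murray, I., Z. Ghahramani and D. MacKay (2006). MCMC for doubly-intractable distributions. In \emph{Proc. UAI}, 359--366.
\bibitem[O'Donnell(2014)]{odonnell14} O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\bibitem[Park and Haran(2020)]{park20} Park, J. and M. Haran (2020). A function emulation approach for doubly intractable distributions. \emph{J. Comput. Graph.\ Statist.} 29, 66--77.
\bibitem[Tsybakov(2009)]{tsybakov09} Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Wu(2006)]{wu06} Wu, L. (2006). Poincar\'e and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. \emph{Ann. Probab.} 34, 1960--1989.
\bibitem[Zech and Marzouk(2022)]{zech22} Zech, J. and Y. Marzouk (2022). Sparse approximation of triangular transports, Part II: the infinite-dimensional case. \emph{Constr. Approx.} 55, 987--1036.
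\end{thebibliography}

\appendix
\section*{Appendix}

\paragraph{Poincar\'e constants and cumulants}

\begin{proof}[Proof of Proposition \ref{prop:tau}]
(i) Take $\sigma^2=b$ and put $\bar g(x)=\ex\, g(s(x)+\sigma\zeta)$. Fix $x$. For $x'\sim x$, set
\[
u_{x'}=\{s(x')-s(x)\}/\sigma,\qquad e_{x'}=\exp\{u_{x'}\T\zeta-|u_{x'}|^2/2\}-1 .
\]
Then $\bar g(x')-\bar g(x)=\cov\{g(s(x)+\sigma\zeta),e_{x'}\}$. By assumption, the Gram matrix of the $u_{x'}$ has operator norm at most one. So do its entrywise powers, which are principal submatrices of its tensor powers. The Gram matrix of the $e_{x'}$ has entries $\exp(u_{x'}\T u_{x''})-1$, so its norm is at most $e-1<2$. Hence
\[
\sum_{x'\sim x}\{\bar g(x')-\bar g(x)\}^2\le2\,\var\, g(s(x)+\sigma\zeta).
\]
Also $\sum_i\ex\,\var(\bar g\,|\,X_{-i})\le\frac12\ex\sum_{x'\sim X}\{\bar g(x')-\bar g(X)\}^2$. The law of total variance and (F1) now give
\[
\var\, g(s(X)+\sigma\zeta)\le(1+t_{\mathrm{rel}})\,\ex\,\var\{g(s(X)+\sigma\zeta)\,|\,X\}\le(1+t_{\mathrm{rel}})\,b\,\ex|\nabla g(s(X)+\sigma\zeta)|^2 .
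\]

(ii) Take $\sigma^2=2\kappa$. The negative log-density of $s(X)+\sigma\zeta$ at $z$ has Hessian
\[
\sigma^{-2}\Id-\sigma^{-4}\cov\{s(X)\,|\,s(X)+\sigma\zeta=z\}.
\]
The conditional law is the one in the statement with $a=\theta+z/\sigma^2$. The Hessian is thus at least $\Id/(4\kappa)$, and (F1) applies.
\end{proof}

For a smooth map $\Phi:\R^d\to\R^d$, define
\[
[\Phi]_j(x):=\frac1{j!}\sup_{|v|=1}\|\nabla^j(v\T\Phi)(x)\|_{\HS}.
\]
Thus $j!\,[\Phi]_j$ is the operator norm of $\nabla^j\Phi$ as a linear map from the Euclidean space $(\R^d)^{\otimes j}$ to $\R^d$. Operator norms are submultiplicative under composition and tensor products, and permutations of tensor factors are isometries. Fa\`a di Bruno's formula therefore gives
\begin{equation}\label{eq:faa}
[\Phi\circ\Psi]_l\le\sum_{j=1}^l\big([\Phi]_j\circ\Psi\big)\sum_{l_1+\dots+l_j=l}\ \prod_{i=1}^j[\Psi]_{l_i},
\end{equation}
where all $l_i\ge1$. The $j$th summand bounds the terms that involve $\nabla^j\Phi$.

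The case $j=2$ of the next lemma is a familiar third-moment estimate in stochastic localisation \citep{eldan13}.

\begin{lemma}\label{lem:cum}
Let $W$ have Poincar\'e constant at most $a$, and let $\Omega(z)=\log\ex\, e^{z\T W}$ be finite everywhere. Then $[\nabla\Omega]_j(0)\le a^{(j+1)/2}$ for all $j\ge1$.
\end{lemma}

\begin{proof}
Consider the Appell polynomials $A_j(w)=\nabla_z^j\exp\{z\T w-\Omega(z)\}|_{z=0}$. For $j\ge1$ they satisfy $\ex A_j(W)=0$. For a symmetric $j$-tensor $S$ with slices $S_1,\dots,S_d$, they also satisfy
\[
\partial_{w_i}\langle S,A_j(w)\rangle=j\langle S_i,A_{j-1}(w)\rangle .
\]
By the Poincar\'e inequality and induction on $j$,
\[
\ex\langle S,A_j(W)\rangle^2\le aj^2\sum_i\ex\langle S_i,A_{j-1}(W)\rangle^2\le a^j(j!)^2\|S\|_{\HS}^2 .
\]
Now differentiate the identity $v\T\nabla\Omega(z)=\ex[v\T W\exp\{z\T W-\Omega(z)\}]$ a total of $j$ times at $z=0$. For $|v|=1$ this gives
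\[
\langle S,\nabla^j(v\T\nabla\Omega)(0)\rangle=\cov\{v\T W,\langle S,A_j(W)\rangle\}\le a^{1/2}\,a^{j/2}j!\,\|S\|_{\HS}.\qedhere
\]
\end{proof}

Adding an independent Gaussian vector does not change cumulants of order three or more. Hence
\begin{equation}\label{eq:cumZ}
[\nabla V]_j(\theta)\le\tau(\theta)^{(j+1)/2},\qquad j\ge2 .
\end{equation}

\paragraph{The exact transport}

\begin{lemma}\label{lem:nu}
Under \emph{(A1)} and \emph{(A2)}:
\begin{enumerate}[(i)]
\item $\Id\preceq\nabla^2U_0\preceq\I(\theta)+4\,\Id$ on $\R^d$, and $[\nabla\psi]_j\le2$ for $j\ge1$;
\item $\|\nu-\pi\|_{\TV}\le\eps/10$ and $\nu\le2\pi$;
\item $\ex_\nu|\theta|^2\le37R^2$ and $\ex_\nu\|\nabla^2U_0\|_{\HS}^2\le36\Lambda^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $\psi_0$ is convex with a $2$-Lipschitz gradient, and its Hessian is at least $\frac43\Id$ when $|\theta|\ge18R$. Since $\pr(|\zeta|\le2R)\ge3/4$, we have $\nabla^2\psi\succeq\Id$ when $|\theta|\ge20R$. Together with (A1) and the convexity of $V$, this gives the Hessian bounds. For $|v|=1$, applying (F3) and (F1) to $v\T\nabla\psi_0$ gives $\|\nabla^j(v\T\nabla\psi)\|_{\HS}^2\le4j!$.

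(ii) In polar coordinates around $\theta^\ast$, the posterior density along the direction $e$ is proportional to $g(r)=r^{d-1}e^{-V(\theta^\ast+re)}$. For $r\ge2R$, (A1) and convexity give $(\log g)'(r)\le R/2-2R$. Thus $g(r+R)\le e^{-3R^2/2}g(r)$ for such $r$, and so $\pi(|\theta|>4R)\le e^{-3R^2/2}$. For $|\theta|\le4R$, Gaussian concentration gives
\[
\psi(\theta)\le\ex(|\zeta|-2R)_+^2\le\int_0^\infty2u\,e^{-(R+u)^2/2}\,\rmd u\le2e^{-R^2/2}.
\]
Therefore $1-\ex_\pi e^{-\psi}\le3e^{-R^2/2}\le\eps/10$. Both claims follow from $\pi e^{-\psi}\le\nu\le\pi/\ex_\pi e^{-\psi}$.

(iii) By (F1), $\nu$ has total variance at most $d$. It therefore gives mass at least $3/4$ to the ball of radius $2R$ about its mean. It also gives mass at least $1/2$ to $\{|\theta|\le4R\}$, so its mean has norm at most $6R$. Finally, (i), (ii) and (A2) bound the $L^2(\nu)$ norm of $\|\nabla^2U_0\|_{\HS}$ by $\sqrt2\Lambda+4\sqrt d\le6\Lambda$.
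\end{proof}

By Lemma \ref{lem:nu}(i) and (F1), $\nu_{t,x}$ has Poincar\'e constant at most $t/(1+t)$. We have $\nabla^2U_t(x)=t^{-1}\Id-t^{-2}\cov(\nu_{t,x})$. For $j\ge2$, the tensor $\nabla^{j+1}U_t(x)$ is $-t^{-(j+1)}$ times the cumulant of order $j+1$ of $\nu_{t,x}$. Writing $w_j(t,x):=[\nabla U_t]_j(x)$ and using Lemma \ref{lem:cum}, we get, for $t>0$,
\begin{equation}\label{eq:large}
\frac{\Id}{1+t}\preceq\nabla^2U_t\preceq\frac{\Id}t,\qquad w_j(t,x)\le\{t(1+t)\}^{-(j+1)/2}\quad(j\ge2).
\end{equation}
In particular, the flow \eqref{eq:flow} consists of smooth bijections. The heat equation can be written $\partial_t\nu_t+\mathrm{div}(\frac12\nu_t\nabla U_t)=0$, so the flow carries $\nu_{t_1}$ to $\nu_t$.

Our flow starts from $\gamma=\N(0,t_1\Id)$ instead of $\nu_{t_1}$. Jensen's inequality gives
\[
\frac{\gamma(x)}{\nu_{t_1}(x)}\le\exp\Big\{-\frac{x\T\ex_\nu\theta}{t_1}+\frac{\ex_\nu|\theta|^2}{2t_1}\Big\}.
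\]
Integrating against $\gamma$,
\begin{equation}\label{eq:chi}
\int\frac{\gamma^2}{\nu_{t_1}}\le\exp(37R^2/t_1)\le1+\eps^2/25 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
Under $\nu_{t,x}$, integration by parts shows that $\nabla U_0$ has mean $\{x-m_t(x)\}/t$. The gradient of the log-density of $\nu_{t,x}$ relative to $\N(m_t(x),t\,\Id)$ is therefore $\ex_{\nu_{t,x}}\nabla U_0-\nabla U_0$. By (F2) and then (F1),
\[
\KL\big(\nu_{t,x}\,\|\,\N(m_t(x),t\,\Id)\big)\le\frac{t^2}2\,\ex_{\nu_{t,x}}\|\nabla^2U_0\|_{\HS}^2 .
\]
Take $t=t_0$ and average over $x\sim\nu_{t_0}$. Pinsker's inequality and Lemma \ref{lem:nu}(iii) show that the law of $m_{t_0}(x)+\sqrt{t_0}\,\zeta$ is then within $3t_0\Lambda=\eps/10$ of $\nu$. By \eqref{eq:chi}, starting from $\gamma$ instead of $\nu_{t_1}$ adds at most $\eps/10$. Lemma \ref{lem:nu}(ii) adds another $\eps/10$.
\end{proof}

\paragraph{Polynomial approximation of the transport}

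The bound \eqref{eq:large} blows up as $t\to0$, and the next lemma replaces it there. Majorising the derivatives of a viscous Hamilton--Jacobi equation is an idea of \citet{brydges87}.

\begin{lemma}\label{lem:small}
For $2\le j\le k$, let $W_j(t)$ be the norm of $w_j(t,\cdot)$ in $L^{4k/(j-1)}(\nu_t)$. Under \emph{(A1)--(A3)},
\[
W_j(t)\le60^{j-1}\tau^{(j+1)/2},\qquad 0\le t\le1/\tau .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:cumZ} and Lemma \ref{lem:nu}(i), $w_j(0,\theta)\le\tau(\theta)^{(j+1)/2}+2$. Since $\frac{j+1}2\cdot\frac{4k}{j-1}\le6k$ and $\nu\le2\pi$, (A3) gives
\begin{equation}\label{eq:init}
W_j(0)\le4\tau^{(j+1)/2}.
\end{equation}

We next check that each spatial derivative of $U_t$ of order at least two is bounded on $[0,1]\times\R^d$. For $t=0$ this holds by Lemma \ref{lem:nu}(i) and because $s$ is bounded. For $t>0$, differentiate $U_t(x)=-\log\ex\exp\{-U_0(x+\sqrt t\,\zeta)\}$. The result is a sum of joint cumulants, under $\nu_{t,x}$, of derivatives of $U_0$. The only unbounded derivative is $\nabla U_0$. It appears only in cumulants with at least two arguments, where it may be centred. Since it is Lipschitz, its centred moments are uniformly bounded by the Poincar\'e inequality.

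Write $D_l=\nabla^lU_t$. Differentiating $\partial_tU_t=\frac12\Delta U_t-\frac12|\nabla U_t|^2$ gives, for $l=j+1\ge3$,
\[
\partial_tD_l=\tfrac12\Delta D_l-\nabla U_t\cdot\nabla D_l-\sum_{i=1}^l(\nabla^2U_t)_{(i)}D_l-E_l,
\qquad
E_l=\frac12\sum_{\substack{S\subset\{1,\dots,l\}\\2\le|S|\le l-2}}D_{|S|+1}\star_SD_{l-|S|+1}.
\]
Here the subscript $(i)$ means that the matrix acts on the $i$th index. The product $\star_S$ contracts one index of each factor and places the free indices of the first factor in the positions $S$.

Fix $t\le1/\tau$ and $x$. Let $B$ be a Brownian motion, and on $[0,t]$ solve
\[
\rmd Y_u=-\nabla U_{t-u}(Y_u)\,\rmd u+\rmd B_u,\quad Y_0=x,\qquad
\frac{\rmd M_u}{\rmd u}=-M_u\nabla^2U_{t-u}(Y_u),\quad M_0=\Id .
\]
Convexity gives $\|M_u\|_{\op}\le1$. If $x$ is drawn from $\nu_t$, the Fokker--Planck equation shows that $Y_u\sim\nu_{t-u}$. Apply It\^o's formula to $M_u^{\otimes l}D_l(t-u,Y_u)$. The stochastic integral has a bounded integrand, so
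\begin{equation}\label{eq:fk}
D_l(t,x)=\ex\big[M_t^{\otimes l}D_l(0,Y_t)\big]-\int_0^t\ex\big[M_u^{\otimes l}E_l(t-u,Y_u)\big]\,\rmd u .
\end{equation}

Measure a tensor $D$ by the norm $\sup_{|v|=1}\|D(v,\cdot)\|_{\HS}$. Applying $M_u^{\otimes l}$ does not increase this norm. The norm of $D_{a+1}\star_SD_{b+1}$ is at most $a!\,w_a\,b!\,w_b$. To see this, suppose by symmetry that $v$ enters the first factor. This leaves a tensor of Hilbert--Schmidt norm at most $a!\,w_a$. The second factor then acts on one of its indices as a linear map $\R^d\to(\R^d)^{\otimes b}$ of norm $b!\,w_b$.

There are $\binom{j+1}a$ sets $S$ of size $a$. Take this tensor norm in \eqref{eq:fk}, divide by $j!$, and take the $L^{4k/(j-1)}(\nu_t)$ norm in $x$. If $a+b=j+1$ then $(a-1)+(b-1)=j-1$, so the inequalities of Jensen, Minkowski and H\"older give
\begin{equation}\label{eq:burgers}
W_j(t)\le W_j(0)+\frac{j+1}2\int_0^t\sum_{\substack{a+b=j+1\\a,b\ge2}}W_a(r)W_b(r)\,\rmd r .
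\end{equation}

Put $q_j=4^{j-1}\tau^{(j+1)/2}/(j-1)^2$. We show by induction that $W_j(t)\le q_j(1+14\tau t)^{j-2}$. By \eqref{eq:init}, $W_j(0)\le q_j$. This settles $j=2$, for which the sum in \eqref{eq:burgers} is empty. For $j\ge3$ we use
\[
\sum_{\substack{a+b=j+1\\a,b\ge2}}\frac1{(a-1)^2(b-1)^2}
=\frac1{(j-1)^2}\sum_{\substack{a+b=j+1\\a,b\ge2}}\Big(\frac1{a-1}+\frac1{b-1}\Big)^2\le\frac7{(j-1)^2}.
\]
The last term of \eqref{eq:burgers} is then at most
\[
\frac{j+1}2\,7\tau q_j\int_0^t(1+14\tau r)^{j-3}\,\rmd r=\frac{j+1}{4(j-2)}\,q_j\{(1+14\tau t)^{j-2}-1\}.
\]
Since $j+1\le4(j-2)$, the induction is complete. The lemma follows from $\tau t\le1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:degree}]
Regard $x_t$ as a function of $\xi$, and put $a_l(t)=[x_t]_l/\sqrt{1+t}$. By \eqref{eq:large}, the linearised flow from time $r$ back to time $t\le r$ has operator norm at most $\{(1+t)/(1+r)\}^{1/2}$. Hence $a_1(t)\le1$.

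For $l\ge2$, the derivative $\nabla^lx_t$ vanishes at $t=t_1$. It solves the linearised equation, with a source made of the terms $j\ge2$ in Fa\`a di Bruno's formula. Variation of constants and \eqref{eq:faa} give
\begin{equation}\label{eq:duhamel}
a_l(t)\le\frac12\int_t^{t_1}S_l(r)\,\rmd r,\qquad
S_l(r):=\sum_{j=2}^l(1+r)^{(j-1)/2}w_j(r,x_r)\sum_{l_1+\dots+l_j=l}\ \prod_{i=1}^ja_{l_i}(r).
\end{equation}
Moreover $F=x_{t_0}-t_0\nabla U_{t_0}(x_{t_0})$ and $\|\Id-t_0\nabla^2U_{t_0}\|_{\op}\le1$, so
\begin{equation}\label{eq:last}
[F]_l/\sqrt{1+t_0}\le a_l(t_0)+t_0S_l(t_0).
\end{equation}

For $2\le j\le k$, let $\lambda_j(r)$ be the norm of $(1+r)^{(j-1)/2}w_j(r,x_r)$ in $L^{2k/(j-1)}$, with $\xi$ standard Gaussian. By \eqref{eq:large},
\[
\lambda_j(r)\le r^{-(j+1)/2}.
\]
By \eqref{eq:chi}, the law of $x_r$ has a density with respect to $\nu_r$ whose second moment is at most $2$. The Cauchy--Schwarz inequality and Lemma \ref{lem:small} therefore give
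\[
\lambda_j(r)\le2\cdot85^{j-1}\tau^{(j+1)/2},\qquad t_0\le r\le1/\tau .
\]
Use the first bound for $r\ge1/T$. Use the second for $t_0\le r<1/T$, a range that is non-empty only if $T=\tau$. This yields
\begin{equation}\label{eq:omega}
\frac12\int_{t_0}^{t_1}\lambda_j(r)\,\rmd r+t_0\lambda_j(t_0)\le4\,(85\sqrt T)^{j-1}\le\omega^{j-1},\qquad \omega:=340\sqrt T .
\end{equation}

Define numbers
\[
\bar a_1=1,\qquad \bar a_l=\sum_{j=2}^l\omega^{j-1}\sum_{l_1+\dots+l_j=l}\ \prod_{i=1}^j\bar a_{l_i}.
\]
For $2\le l\le k$, the $L^{2k/(l-1)}$ norms of $a_l(t)$ and of $[F]_l/\sqrt{1+t_0}$ are at most $\bar a_l$. This follows by induction from \eqref{eq:duhamel}--\eqref{eq:omega} and the inequalities of Minkowski and H\"older, because $(j-1)+\sum_i(l_i-1)=l-1$.

The numbers $z_l=\bar a_l\,\omega^{1-l}6^{-l}$ satisfy the same recursion with $\omega=1$ and $z_1=1/6$. Their partial sums are at most $1/3$, by induction and the identity $\frac16+\sum_{j\ge2}3^{-j}=\frac13$. Thus $\bar a_k\le2(6\omega)^{k-1}$. Summing over the $d$ coordinates of $F$,
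\[
\ex\|\nabla^kF(\xi)\|_{\HS}^2\le d\,(k!)^2\,\ex[F]_k^2\le d\,(6\omega k)^{2k}.
\]
We have $K\ge2e(6\omega k)^2\ge2k$. So $|\alpha|(|\alpha|-1)\cdots(|\alpha|-k+1)\ge(K/2)^k$ whenever $|\alpha|>K$. By (F3),
\[
\ex|F-P_KF|^2\le d\,(6\omega k)^{2k}(2/K)^k\le d\,e^{-k}\le\frac{\eps^3}{270\Lambda}=\eta^2 .\qedhere
\]
\end{proof}

\paragraph{Cost of the pre-computation}

\begin{proof}[Proof of Proposition \ref{prop:label}]
The quantities $t_1$, $1/t_0$ and $1/\eta$, and the second moments of $\nu_t$ for $t\le t_1$, are all at most $\Gamma^C$.

\emph{Truncation.} The backward flow is $1$-Lipschitz and carries $\nu_{t_1}$ to $\nu_t$. The map $m_t$ is $1$-Lipschitz and has mean $\ex_\nu\theta$ under $\nu_t$. Hence $|m_t(x)|\le|x|+\Gamma^C$, and both $|x_t|$ and $|F(\xi)|$ are at most $\Gamma^C(1+|\xi|)$. Choose $R_1\le\Gamma^C$ so that $\ex[|F(\xi)|^2;|\xi|>R_1]\le\eta^2/2$, and return $\tilde F=0$ if $|\xi|>R_1$. Otherwise the exact trajectory and $F(\xi)$ lie in a known ball of radius $\Gamma^C$. We project each iterate $x$, and the output, onto this ball. This cannot increase the error.

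\emph{Estimating $m_t(x)$.} We use the coupling argument of \citet{dalalyan19}. The potential of $\nu_{t,x}$ has Hessian between $\Id$ and $\beta\,\Id$, where $\beta=L^2+4+1/t_0$. The estimate \eqref{eq:grad}, written $\hat g(\theta)$, has total variance at most $v=L^2+4d$. For $h\le1/\beta$, run the chain
\[
\vartheta_{i+1}=\vartheta_i-h\,\hat g(\vartheta_i)+\sqrt{2h}\,\zeta_i,\qquad \vartheta_0=0 .
\]
Couple it, through its Gaussian increments, with the stationary Langevin diffusion for $\nu_{t,x}$. Let $e_i$ be the $L^2$ distance between $\vartheta_i$ and the diffusion at time $ih$. Over a time $u\le h$ the diffusion moves by at most $u\sqrt{\beta d}+\sqrt{2ud}\le3\sqrt{hd}$ in $L^2$. An exact gradient step contracts distances by the factor $1-h$, and the gradient noise is conditionally centred. Hence
\[
e_{i+1}\le\{(1-h)^2e_i^2+h^2v\}^{1/2}+3\beta h^{3/2}\sqrt d .
\]
Squaring with $(a+b)^2\le(1+h)a^2+2b^2/h$ and iterating, we get
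\[
e_i^2\le(1-h)^ie_0^2+h(2v+18\beta^2d),\qquad e_0\le\Gamma^C .
\]
The average of $r$ independent copies of $\vartheta_i$ estimates $m_t(x)$ with mean squared error at most $e_i^2+2(e_i^2+d)/r$. So any $L^2$ error $\rho\in(0,1)$ is reached with $1/h$, $i$ and $r$ at most $(\Gamma/\rho)^C$.

\emph{Integrating the flow.} Let $\delta\le t_0$ divide $t_1-t_0$. By \eqref{eq:large}, the exact Euler step $x\mapsto x-\frac\delta2\nabla U_t(x)$ is $1$-Lipschitz. We have
\[
\partial_tm_t(x)=\cov_{\nu_{t,x}}(\theta,|\theta-x|^2)/(2t^2),
\]
and by (F1) its norm is at most $\Gamma^C$ on the ball. Together with \eqref{eq:large}, this bounds $|\rmd^2x_t/\rmd t^2|$ by $\Gamma^C$. Each step therefore adds at most $\Gamma^C\delta^2+\delta\rho/(2t_0)$ to the $L^2$ error, and the final estimate of $m_{t_0}$ adds $\rho$. The total is at most $\Gamma^C(\delta+\rho)$. This is below $\eta/2$ when $\delta$ and $\rho$ are of the order of a sufficiently large negative power of $\Gamma$.
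\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $K$ as in Proposition \ref{prop:degree}, and write $\|\cdot\|$ for the Gaussian $L^2$ norm. Let $\bar F(\xi)=\ex(\tilde F\,|\,\xi)$, so that $\|\bar F-F\|\le\eta$. Each $\hat c_\alpha$ is unbiased for the corresponding coefficient of $\bar F$, with total variance at most $\sup|\tilde F|^2/M$. There are at most $(d+1)^K$ coefficients. Hence $\ex\|\hat F-P_K\bar F\|^2\le\eta^2$ for some $M\le\Gamma^C(d+1)^K$, and
\[
\ex\|\hat F-F\|\le\ex\|\hat F-P_K\bar F\|+\|P_K(\bar F-F)\|+\|P_KF-F\|\le3\eta .
\]
The laws $\N(a,t_0\Id)$ and $\N(a',t_0\Id)$ are within $|a-a'|/(2\sqrt{t_0})$ in total variation. With Proposition \ref{prop:exact}, this gives
\[
\ex\|\hat\pi-\pi\|_{\TV}\le\frac{3\eta}{2\sqrt{t_0}}+\frac{3\eps}{10}=\frac{4\eps}5 .
\]
The numbers of simulations and of arithmetic operations are at most $\Gamma^C(d+1)^{CK}$. Since $d\le\Lambda^2$, both $k$ and $\log(d+1)$ are at most $C\log(\Lambda/\eps)$. This gives \eqref{eq:cost}.
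\end{proof}

\paragraph{Lower bounds}

All three constructions multiply a reference measure $\mu$ by $1+h$, where $|h|\le1/2$. If $f$ and $\pi$ denote the reference likelihood and posterior, the perturbed ones are
\begin{equation}\label{eq:pert}
f_h(x\,|\,\theta)=\frac{1+h(x)}{G_h(\theta)}f(x\,|\,\theta),\qquad
\pi_h=\frac{\pi}{c_hG_h},\qquad
G_h(\theta)=1+\ex_\theta h\in[\tfrac12,\tfrac32],
\end{equation}
where $c_h\in[\frac23,2]$ is a normalising constant. Since $f_h\le3f$, the perturbation multiplies variances by at most $3$. All the priors below have $Q=\Id$, so (A1) holds as soon as $|\theta^\ast|\le\sqrt d$.

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Let $\Y=\{-2,\dots,2\}^d$, $y=0$ and $s(x)=\beta x$, with prior $\N(0,\Id)$ and a constant $\beta$ chosen below. For $\varsigma\in\{\pm1\}^{d-1}$, let $\mu_\varsigma$ be the product measure under which $x_d$ is uniform and $B_i=\varsigma_ix_i+1$ is $\mathrm{Bin}(3,1/3)$ for $i<d$. At the parameter $\theta$,
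\[
B_i\sim\mathrm{Bin}\big(3,\tfrac13+u(\varsigma_i\beta\theta_i)\big),\qquad u(a)=\frac{e^a}{2+e^a}-\frac13 .
\]
Choose a function $\varphi$ on $\{0,1,2,3\}$ whose mean under $\mathrm{Bin}(3,\frac13+u)$ is $u^2-2u$. This is possible because the Bernstein polynomials span the cubics.

\emph{An event that is typical under the posterior.} Under the reference posterior, the variables $\varsigma_i\beta\theta_i$, $i<d$, are independent with density proportional to $e^{-a^2/(2\beta^2)}e^a(2+e^a)^{-3}$. As $\beta\to\infty$, this converges in total variation to a density with logarithmic derivative $-3u$. Under the limit, $\ex u=0$ and $\ex u^2>0$. Fix $\beta$ so large that $2c_1:=\ex(u^2-2u)>0$, and let
\[
\mathcal E=\Big\{\sum_{i<d}\varphi(B_i)>c_1(d-1)\Big\}.
\]
By the law of large numbers, $\ex_\pi\pr_\theta(\mathcal E)\to1$ as $d\to\infty$. This quantity does not depend on $\varsigma$.

\emph{A fixed grid point rarely sees it.} Write $u=u(a)$ and $u'=u(-a)$. A direct calculation gives $u+u'=-\frac32uu'\in[0,\frac13]$. Hence
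\[
u^2+u'^2=(u+u')^2+\tfrac43(u+u')\le2(u+u').
\]
For fixed $\theta$ and uniformly random $\varsigma$, the $\varphi(B_i)$ are therefore independent and bounded, with non-positive means. Hoeffding's inequality gives
\begin{equation}\label{eq:miss}
\ex_\varsigma\pr_\theta(\mathcal E)\le e^{-c_2d}\qquad\text{for every }\theta,
\end{equation}
with an absolute constant $c_2>0$.

\emph{The family.} Let $\chi$ take the values $(-1,2,0,-2,1)/4$ on $\{-2,\dots,2\}$. Our family consists of the measures $(1\pm h)\mu_\varsigma$, where $h=\chi(x_d)\mathbf 1_{\mathcal E}$. In \eqref{eq:pert},
\[
G_{\pm h}(\theta)=1\pm g(\theta_d)\,\pr_\theta(\mathcal E),\qquad g(\theta_d)=\ex_\theta\chi(X_d).
\]
The function $\chi$ is orthogonal to $1$, $x$ and $x^2$ but not to $x^3$. So $g$ is not constant, and $g(\theta_d)=O(|\theta_d|^3)$. Every model thus has mode $0$ and the same Hessian there. The reweighting in Proposition \ref{prop:tau}(ii) keeps $\mu_\varsigma$ a product measure. That proposition therefore applies with $\kappa=12\beta^2$, and $\tau(\theta)\le48\beta^2=:\tau_0$.

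Let $\pi_d$ be the reference posterior of $\theta_d$, which depends neither on $d$ nor on $\varsigma$. Since $\ex_\pi\pr_\theta(\mathcal E)\to1$, the two perturbed posteriors of $\theta_d$ converge in total variation to the distinct laws proportional to $\pi_d/(1\pm g)$. For large $d$ and every $\varsigma$, they are thus at distance at least an absolute constant $c_3>0$.

On the other hand, $\|f_{\pm h}(\cdot\,|\,\theta)-f(\cdot\,|\,\theta)\|_{\TV}\le2\ex_\theta|h|\le\pr_\theta(\mathcal E)$. Consider a fixed grid with $n\le e^{c_2d}/4$ points. By \eqref{eq:miss}, there is a $\varsigma$ for which the laws of the grid and its simulations under the two signs are within $1/2$ in total variation. For one of the signs the risk is then at least $c_3/4$.
\end{proof}

For adaptive grids we use the following reduction. The $B$-fold product of a model has $B$ independent blocks, each with its own parameter vector and its own copy of the prior.

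\begin{lemma}\label{lem:fano}
Let $\mathcal H$ be a finite family of functions bounded by $1/2$ in absolute value. Suppose that $\|G_h-G_{h'}\|_{L^2(\pi)}\ge\delta$ for all $h\ne h'$, where $0<\delta\le1$. Consider the $B$-fold products of the models $(1+h)\mu$, $h\in\mathcal H$, possibly multiplied by a further independent factor common to all of them. Every adaptive scheme whose budget satisfies
\[
nB\log9+\log2\le\tfrac12\log(\delta|\mathcal H|/9)
\]
has worst-case risk at least $\frac14\{1-\exp(-B\delta^2/2048)\}$.
\end{lemma}

\begin{proof}
By the pigeonhole principle, there is a subfamily $\mathcal H'$ of size at least $\delta|\mathcal H|/9$ on which the constants $c_h$ differ by at most $\delta/6$. For distinct members of $\mathcal H'$,
\[
\|c_hG_h-c_{h'}G_{h'}\|_{L^2(\pi)}\ge\tfrac23\delta-\tfrac14\delta\ge\delta/3 .
\]
Since $c_hG_h\le3$, the mean value theorem for $a\mapsto a^{-1/2}$ gives $\int(\sqrt{\pi_h}-\sqrt{\pi_{h'}})^2\ge\delta^2/1024$. Hellinger affinities multiply over blocks. The product posteriors are therefore pairwise at total variation distance at least $\rho=1-\exp(-B\delta^2/2048)$.

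We have $f_h\le9f_{h'}$. By the chain rule, the Kullback--Leibler divergence between the full records of the scheme under any two models is at most $nB\log9$. Fano's inequality \citep[Chapter 2]{tsybakov09} shows that any guess of a uniform $h\in\mathcal H'$ errs with probability at least $1-(nB\log9+\log2)/\log|\mathcal H'|\ge1/2$. Guess the model whose posterior is closest to $\hat\pi$. Whenever this guess is wrong, $\hat\pi$ is at distance at least $\rho/2$ from the true posterior.
\end{proof}

In the remaining two proofs, $\Y=\{\pm1\}^d$, $s(x)=x$, $y=(1,\dots,1)$, and the prior is $\N(-y,\Id)$. The posterior is then proportional to $e^{-|\theta|^2/2}/Z(\theta)$. Its mode satisfies $\theta^\ast=-\ex_{\theta^\ast}X$, so $|\theta^\ast|\le\sqrt d$. Coordinates that belong to no block are independent and uniform under the base measure.

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
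We use one block $\{\pm1\}^D$. Its Fisher information has trace at most $D$, whatever its base measure. This gives the bound on $\|\I(\theta)\|_{\HS}$, and Proposition \ref{prop:tau}(ii) gives $\tau(\theta)\le4D$. For a reference model on the block, write $f_\theta=f(\cdot\,|\,\theta)$ and
\[
q=\ex_\pi\sum_xf_\theta(x)^2,\qquad m(x)=\ex_\pi f_\theta(x).
\]

\emph{Step 1: there is a reference model with $q\ge c$ and $\sum_xm(x)^2\le Ce^{-cD}$.} Let $\mu(x)=g_x^{-2}$, where the $g_x$ are independent standard normal variables. Define
\[
p_\theta(x)=\prod_{i=1}^D\frac{e^{\theta_ix_i/2}}{2\cosh(\theta_i/2)},\qquad
\chi_\theta=\Big\{\sum_x\mu(x)p_\theta(x)^2\Big\}^{-1},\qquad
\pi_0(\theta)\propto\prod_{i=1}^D\frac{e^{-\theta_i^2/2}}{\cosh^2(\theta_i/2)} .
\]
Then $f_\theta(x)=\mu(x)p_\theta(x)^2\chi_\theta$ and $\pi(\theta)\propto\chi_\theta\pi_0(\theta)$. The variable $g_x^{-2}$ has Laplace transform $e^{-\sqrt{2\lambda}}$, and $\sum_xp_\theta(x)=1$. So for each $\theta$, the variable $\chi_\theta$ is distributed as $g_x^2$. We have $q=Q_1/Q_0$ and $\sum_xm(x)^2=Q_2/Q_0^2$, where
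\[
Q_0=\int\chi_\theta\,\rmd\pi_0,\qquad
Q_1=\int\chi_\theta\sum_xf_\theta(x)^2\,\rmd\pi_0,\qquad
Q_2=\iint\chi_\theta\chi_{\theta'}\sum_xf_\theta(x)f_{\theta'}(x)\,\rmd\pi_0^{\otimes2}.
\]
Note that $Q_1\le Q_0$ and $\ex Q_0=1$.

For $p\le1$ we have $\pr(|g_x|\le p)\ge0.68\,p$. Hence $\max_x\mu(x)p_\theta(x)^2\ge1$ with probability at least $1-e^{-0.68}>0.49$. Also $\pr(\chi_\theta<1/16)\le0.2$. For each $\theta$, the integrand of $Q_1$ is thus at least $16^{-3}$ with probability at least $1/4$. The $\pi_0$-measure of the set of such $\theta$ lies in $[0,1]$ and has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. Therefore $\pr(Q_1\ge2^{-15})\ge1/7$.

Next, $f_\theta(x)\le(1+\chi_\theta)\min\{1,\mu(x)p_\theta(x)^2\}$. The sum $\sum_xf_\theta(x)f_{\theta'}(x)$ is at most one, and hence at most its own square root. It follows that
\[
\sum_xf_\theta(x)f_{\theta'}(x)\le\Big[(1+\chi_\theta)(1+\chi_{\theta'})\sum_x\min\{1,\mu(x)p_\theta(x)p_{\theta'}(x)\}\Big]^{1/2}.
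\]
For $a>0$ we have $\ex\min\{1,a\mu(x)\}\le\int_0^1\sqrt{a/u}\,\rmd u=2\sqrt a$. The Cauchy--Schwarz inequality now gives
\[
(\ex Q_2)^2\le C\iint\sum_x\sqrt{p_\theta(x)p_{\theta'}(x)}\,\rmd\pi_0^{\otimes2}=C\varrho^D,
\]
where $\varrho<1$ is the value of the integral for $D=1$. By Markov's inequality, each of the events $Q_0>16$ and $Q_2>16\,\ex Q_2$ has probability at most $1/16$. Since $1/7>2/16$, some realisation avoids both and has $Q_0\ge Q_1\ge2^{-15}$. We fix it.

\emph{Step 2: a large separated family.} Let $h$ and $h'$ take independent uniform values $\pm1/2$ at each $x$. Then $\Phi=\|G_h-G_{h'}\|_{L^2(\pi)}^2$ has mean $q/2$. Changing the pair $(h(x),h'(x))$ changes $\Phi$ by at most $4m(x)$. By the bounded differences inequality,
\[
\pr(\Phi<q/4)\le\exp\Big\{-\frac{q^2}{128\sum_xm(x)^2}\Big\}\le\exp(-ce^{cD}).
\]
A union bound over pairs shows that, for large $D$, there is a family $\mathcal H$ with $\log|\mathcal H|\ge ce^{cD}$ and separation $\delta=\sqrt q/2\ge c$. Lemma \ref{lem:fano} with $B=1$ completes the proof.
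\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(c)]
We use $B=\lfloor\sqrt d\rfloor$ blocks of $B$ spins each, with the uniform reference measure. After any perturbation \eqref{eq:pert} of the blocks, the Fisher information is block diagonal and at most $3\,\Id$. Proposition \ref{prop:tau}(ii) gives $\tau(\theta)\le12$.

Under the reference posterior of a block, the variables $\tanh\theta_i$ are independent and symmetric, and their variance is an absolute constant $v\in(0,1)$. Write $h=\sum_S\hat h(S)\prod_{i\in S}x_i$. Then $G_h(\theta)=1+\sum_S\hat h(S)\prod_{i\in S}\tanh\theta_i$, so
\begin{equation}\label{eq:parseval}
\|G_h-G_{h'}\|_{L^2(\pi)}^2=\sum_Sv^{|S|}\{\hat h(S)-\hat h'(S)\}^2 .
\end{equation}

Let $r=\lfloor\log B/\log(9/v)\rfloor$ and $N=\binom Br$. For large $d$ we have $N\ge(B/r)^r\ge e^{c\log^2d}$. By the Gilbert--Varshamov bound, there are at least $e^{N/8}$ sign vectors $(\varsigma_S)_{|S|=r}$ with pairwise Hamming distance at least $N/4$. The polynomials
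\[
g_\varsigma=N^{-1/2}\sum_{|S|=r}\varsigma_S\prod_{i\in S}x_i
\]
have norm one and pairwise distance at least one in $L^2$ of the uniform measure.

Bonami's inequality \citep[Chapter 9]{odonnell14} states that $\ex g^4\le9^r(\ex g^2)^2$ for a polynomial $g$ of degree $r$ in uniform signs. Let $\bar g_\varsigma$ be $g_\varsigma$ clipped to $[-a,a]$, with $a=4\cdot3^r$. Then
\[
\ex(g_\varsigma-\bar g_\varsigma)^2\le\ex g_\varsigma^4/a^2\le1/16 .
\]
The degree-$r$ parts of the $\bar g_\varsigma$ are therefore still pairwise at distance at least $1/2$. Take $\mathcal H=\{\bar g_\varsigma/(2a)\}$. By \eqref{eq:parseval}, this family is separated with $\delta^2=(v/9)^r/256$, and our choice of $r$ gives $B\delta^2\ge1/256$. For large $d$, Lemma \ref{lem:fano} bounds the risk below by an absolute constant for every budget $n\le cN/B$. This includes every $n\le d^{c\log d}$.
\end{proof}

\end{document}
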